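# When Does a Private Source Help in Source-Target Clustering?

Claude

*Autonomous unpublished manuscript*

## Abstract

In private Source-Target Clustering (STC), introduced by Schnapp & Sabato (2025), $k$ centers are selected from a public target to supplement a private set of existing centers, called the source. The source can always be protected by not reading it. We ask for which targets a differentially private algorithm can guarantee more than this. For every target of bounded doubling dimension, we determine the optimal worst-case additive error up to a constant factor. It is $\mathrm{OPT}_k-\mathrm{OPT}_{2k}$, the amount by which doubling the budget would lower the ordinary clustering cost of the target, and it is attained by ignoring the source. The constant is exponential in the doubling dimension, and this is necessary: on a suitable network, a private algorithm has vanishing error for every source, while ignoring the source incurs a constant error. We also give a target in $\mathbb R^d$ on which private access to the source reduces the error by a factor of $\Omega(d^{1/7})$.

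## 1 Introduction

*Differential Privacy* (DP) (Dwork et al., 2006) limits the effect that one record can have on a computation. It is most useful in tasks where the right answer depends only weakly on each record. *Source-Target Clustering* (STC) (de Mathelin et al., 2022) is not such a task. Here $k$ medoids are selected from a target $\mathcal T$, and all the points of a source $\mathcal S$ serve as additional centers at no charge. A single source point can make a selected center worthless.

Schnapp & Sabato (2025) proposed to keep the source private. They constructed a target on which private algorithms have additive error $\Omega(1/k)$, and gave algorithms with data-dependent guarantees. Their experiments include the baseline `ClusterT`, which clusters the target without looking at the source.

In this work, we ask the following question. *For a given target, can any private algorithm guarantee a smaller error than an algorithm that ignores the source?* The target is public, so the natural guarantee is specific to the target and valid for all sources. A lower bound for one constructed target does not settle this question.

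**Applications.** The answer distinguishes two of the applications that motivated private STC.

**First-aid locations.** Here the target lies in the plane. For every population map and every budget, an optimal clustering that ignores the on-call paramedics has the best possible private guarantee, up to a constant factor.

**Promoters in a social network.** A network can contain many equally useful centers whose neighborhoods barely overlap. We give a network with two communities in which two noisy counts suffice for a nearly optimal selection, whoever the existing promoters are.

**Summary of contributions.** We first define the optimal private error of a target (Section 3). We then prove a lower bound that holds for every target (Theorem 4.1). It matches the error of ignoring the source up to a factor of $2^{O(b+\varepsilon)}$, where $b\ge1$ bounds the doubling dimension (Corollary 5.2). We also show that the worst-case rate in the unit ball of $\mathbb R^d$ is $\Theta(k^{-1/d})$ (Observation 4.5). Lastly, we give two pure DP algorithms for high-dimensional targets. The first shows that the exponential dependence on $b$ is necessary (Theorem 5.3). The second gives a polynomial separation in Euclidean space (Theorem 5.4). All of these results concern the worst source for a given target, so they are compatible with empirical gains on particular sources.

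## 2 Related work

The closest work is Schnapp & Sabato (2025). Their lower bounds (Observations 4.2 and 5.8 there) use a target supported on $k+1$ separated points. Their upper bounds include the term $\Delta^t(\mathcal S)$, the mean distance from a target point to its $t$ nearest source points. This term is at least the cost of any selection of centers, so these bounds do not separate their algorithms from `ClusterT`. We know of no earlier lower bound for arbitrary targets, and no earlier separation by an unbounded factor.

Gupta et al. (2010), Ghazi et al. (2020) and Dupré la Tour et al. (2024) studied clustering in which the clustered points are private. Hardt & Talwar (2010) studied the optimal error for each public workload of linear queries, in the worst case over the private data. We take the same view of the target. Ganesh et al. (2021) studied clustering with small regret when the set of clients is unknown. In our setting the existing centers are unknown, and the algorithm has private access to them.

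Our proof borrows three tools from approximation algorithms. Valuing a ball by its radius and mass, and greedily selecting separated balls, follows Mettu & Plaxton (2003). Lemma 4.4 uses a swap argument as in Arya et al. (2004), and the method of Jain & Vazirani (2001) for combining solutions of different sizes.

## 3 Setting and notation

Let $(\mathcal X,\Delta)$ be a metric space, and let $\mathcal T\in\mathcal X^n$ be the target, with empirical distribution $\mu$. We also write $\mathcal T$ for its set of distinct points, and let $B(x,r)=\{y\in\mathcal T:\Delta(x,y)\le r\}$. For a finite $F\subseteq\mathcal X$, define
$$c(F)=\int\Delta(x,F)\,d\mu(x),\qquad\text{where }\Delta(x,\emptyset)=\infty.$$
The *saving* of $C$ over a nonempty $F$ is $c(F)-c(F\cup C)=\int(\Delta(x,F)-\Delta(x,C))_+\,d\mu$. It is subadditive in $C$ and nonincreasing in $F$.

A source $\mathcal S$ is any finite dataset in $\mathcal X$. A solution is a tuple $C\in\mathcal T^k$, and its cost is $c(\mathcal S\cup C)$. Define
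$$\mathrm{OPT}_j(\mathcal S)=\min_{C\in\mathcal T^j}c(\mathcal S\cup C),\qquad \mathrm{Err}(\mathcal S,C)=c(\mathcal S\cup C)-\mathrm{OPT}_k(\mathcal S).$$

An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(\mathcal S)\in Y]\le e^\varepsilon\Pr[\mathcal A(\mathcal S')\in Y]+\delta$ for every event $Y$, whenever $\mathcal S$ and $\mathcal S'$ differ by adding or removing a point. The algorithm may depend on $\mathcal T$ and $k$ arbitrarily. We assume throughout that $\delta\le e^{-\varepsilon}/(4k)$. If $\mathcal S'$ is obtained from $\mathcal S$ by replacing one point, and $f$ takes values in $[0,M]$, then applying the definition twice gives
$$\mathbb E f(\mathcal A(\mathcal S))\le e^{2\varepsilon}\,\mathbb E f(\mathcal A(\mathcal S'))+M/(2k).\tag{1}$$

We allow a part $P$ of the source to be publicly known, and define
$$R_{\varepsilon,\delta}(P)=\inf_{\mathcal A\text{ is }(\varepsilon,\delta)\text{-DP}}\ \sup_{\mathcal S\supseteq P}\mathbb E\,\mathrm{Err}(\mathcal S,\mathcal A(\mathcal S)),\qquad \mathrm{Gap}(P)=\mathrm{OPT}_k(P)-\mathrm{OPT}_{2k}(P).$$
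The main case is $P=\emptyset$, in which we omit $P$. Note that $R_{0,0}$ is the optimal error of a randomized algorithm that ignores the source.

The target has *doubling dimension* at most $b$ if each of its subsets can be partitioned into at most $2^b$ parts, each with at most half the diameter of the subset. One can always take $b=\log_2 n$, and in $\mathbb R^d$ one can take $b=O(d)$.

## 4 Lower bounds

In this section, we show that on a low-dimensional target, every private algorithm loses a constant fraction of $\mathrm{Gap}$. We have not optimized the constants.

**Theorem 4.1.** *Let $\mathcal T$ have doubling dimension at most $b$. For every $k\geq1$, every $P$ and every $(\varepsilon,\delta)$-DP algorithm $\mathcal A$, there is a source $\mathcal S$, obtained by adding a subset of $\mathcal T$ to $P$, such that*
$$\mathbb E\,\mathrm{Err}(\mathcal S,\mathcal A(\mathcal S))\ \ge\ 2^{-12b-37}e^{-4\varepsilon}\,\mathrm{Gap}(P).$$

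The theorem also constrains data-dependent guarantees. If a bound on the expected error never worsens when source points are added, then at *every* source $P$ it is at least the right-hand side above.

To prove the theorem, we select separated balls of a common value $\theta$. If there are many of them, we hide which ones deserve a center (Lemma 4.3). If there are few, the target is essentially supported on their centers, and we hide source points there (Lemma 4.4). We then take the value of $\theta$ at which one case turns into the other.

Fix $P$ and $\mathcal A$. Let $W$ be the largest expected error of $\mathcal A$ over the sources allowed in the theorem, and write $\bar F=F\cup P$. For $\theta>0$ and $x\in\mathcal T$, let
$$r_x=\min\{r>0: r\,\mu(B(x,r))\ge\theta\}.$$
Build a set $Z=Z_\theta$ by scanning $\mathcal T$ in nondecreasing order of $r_x$, adding $x$ whenever $\Delta(x,\bar Z)>12r_x$. Then for all distinct $z,z'\in Z$ and all $x\in\mathcal T$,
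$$\Delta(z,z')>12\max(r_z,r_{z'}),\qquad \Delta(z,P)>12r_z,\qquad \Delta(x,\bar Z)\le12r_x.\tag{2}$$
Let $\pi(x)$ be a nearest point to $x$ in $\bar Z$, and let $w_z=\mu(\pi^{-1}(z))$. Moving each $x$ to $\pi(x)$ gives the cost
$$\tilde c(F)=\sum_{z\in Z}w_z\Delta(z,\bar F),\qquad\text{with optimum}\quad \tilde c^*=\min_{A\subseteq Z,\ |A|\le k}\tilde c(A).$$
The dimension enters only through the following lemma. Set $K=2^{6b+5}$.

**Lemma 4.2.** *For every $y\in\mathcal X$, $\rho>0$ and finite $F$ with $\bar F\neq\emptyset$:*

*(a) $\mu\{x:\Delta(x,\bar Z)\ge\max(\rho,\Delta(x,y))\}\le K\theta/\rho$.*

*(b) The saving of $F$ over $\bar Z$ is at most $2K\theta|F|$.*

*(c) $\frac12\tilde c(F)-2K\theta(|Z|+|F|)\le c(\bar F)-c(\bar Z)\le\tilde c(F)$.*

*Proof.* (a) For $\sigma=2^i\rho$ with $i\ge0$, consider the points of the set with $\Delta(x,\bar Z)\in[\sigma,2\sigma)$. They lie within $2\sigma$ of $y$, so they can be split into at most $2^{6b}$ parts of diameter at most $\sigma/16$. By Eq. (2), they have $r_x\ge\sigma/12$. Hence each part has mass less than $16\theta/\sigma$. Summing over $i$ gives the bound.

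(b) It suffices to consider $F=\{y\}$ with $a=\Delta(y,\bar Z)>0$. A point $x$ that benefits from $y$ satisfies $\Delta(x,\bar Z)\ge\max(a/2,\Delta(x,y))$, and its distance drops by at most $a$. Now apply (a).

(c) The upper bound is the triangle inequality. For the lower bound, fix $z\in Z$ with $a=\Delta(z,\bar F)>0$. By (a), the points of $\pi^{-1}(z)$ at distance at least $a/4$ from $z$ have mass at most $4K\theta/a$. The other points of $\pi^{-1}(z)$ satisfy $\Delta(x,\bar F)-\Delta(x,z)\ge a/2$. Summing over $z$,
$$c(\bar F)-c(\bar F\cup Z)\ge\tfrac12\tilde c(F)-2K\theta|Z|.$$
By (b), $c(\bar F\cup Z)\ge c(\bar Z)-2K\theta|F|$, and the claim follows. $\square$

The next lemma treats a large $Z$. No control over the shape of $\mu$ inside the balls is assumed. We find in each ball two local sources, differing in one point, such that the value of a further center lies on opposite sides of a common threshold.

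**Lemma 4.3.** *If $|Z|>4k/3$, then $k\theta\le2^{17}Ke^{2\varepsilon}W$.*

*Proof.* **Holes.** Call $H_z=B(z,3r_z)$ the *hole* of $z\in Z$, and let $U=P\cup(\mathcal T\setminus\bigcup_zH_z)$. The hole $H_z$ has diameter at most $6r_z$. By Eq. (2), it is farther than $6r_z$ from $P$ and from every other hole. Thus, if $U\subseteq F\subseteq P\cup\mathcal T$ and $F$ meets $H_z$, then the points of $H_z$ contribute exactly $c_z(F\cap H_z)$ to $c(F)$, where
$$c_z(Q)=\int_{H_z}\Delta(x,U\cup Q)\,d\mu.$$

For $x\in H_z$ we have $\Delta(x,\bar Z)=\Delta(x,z)$. By Lemma 4.2(a), the points of $H_z$ at distance at least $r_z/2$ from $z$ have mass at most $2K\theta/r_z$. The remaining points contribute less than $\theta$ to $c_z(\{z\})$, by the definition of $r_z$. Hence $c_z(\{z\})\le7K\theta$.

**A common threshold.** Order each hole greedily as $y_0=z,y_1,y_2,\dots$, where $y_t$ gives the largest decrease $\lambda_t$ in $c_z$ when added to its predecessors. The numbers $\lambda_1\ge\lambda_2\ge\cdots$ sum to at most $7K\theta$, so at most $112K$ of them are at least $\theta/16$.

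Let $\gamma=\theta/(2^{14}K)$ and draw $\tau$ uniformly from $[\theta/8,\theta/4]$. Call $z$ *good* if $|\lambda_t-\tau|\ge\gamma$ for all $t$. This fails with probability at most $112K\cdot16\gamma/\theta<1/8$. We can therefore fix $\tau$ so that the number $N$ of good points exceeds $\frac78\cdot\frac43k=\frac76k$.

For a good $z$, let $t$ be the number of its decreases that exceed $\tau$. Let $Q_z=\{y_0,\dots,y_t\}$, and call $q_z=y_t$ the *key* of $z$. Call $z$ *bare* if $t=0$. If $z$ is not good, let $Q_z=H_z$. For a set $I$ of exactly $k$ good points, define the source
$$\mathcal S_I=\Big(U\cup\bigcup_{z\in Z}Q_z\Big)\setminus\{q_z:z\in I\}.$$
The following hold whenever $\mathcal S_I\subseteq F\subseteq P\cup\mathcal T$.

1. If $z\in I$ and $F\cap H_z=Q_z\setminus\{q_z\}$, then $q_z$ saves at least $\tau+\gamma$ over $F$, and at least $\theta$ if $z$ is bare. If $z$ is not bare, this follows from the choice of $t$. If it is bare, then $F$ has no point within $3r_z$ of $z$, so each point of $B(z,r_z)$ gains at least $r_z$.
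2. If $F$ meets every hole and contains $Q_z$, then any point of $H_z$ saves at most $\tau-\gamma$ over $F$. This follows from the greedy order and the choice of $t$.

**Stray centers cause error.** Fix $C\in\mathcal T^k$. Let $n_z$ be its number of entries in $H_z$, and let $\ell=k-\sum_{z\in I}n_z$ be the number of the other, *stray*, entries. We claim that
$$\mathrm{Err}(\mathcal S_I,C)\ge2\gamma\ell.\tag{3}$$
Call $z\in I$ *vacant* if $n_z=0$. There are exactly $\ell+\sum_{z\in I}(n_z-1)_+$ vacant points. Let $a$ be the number of vacant points that are bare.

If $a\le\ell$, add to $C$ the keys of $\ell$ vacant points, including all the bare ones. Every hole now contains a source point or a center. Then delete the stray entries. A stray entry that lies in no hole is in $\mathcal S_I$, so deleting it costs nothing. By the two facts above, the cost drops by at least $\ell(\tau+\gamma)-\ell(\tau-\gamma)=2\gamma\ell$.

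If $a>\ell$, add the keys of the $a$ vacant bare points, which saves at least $a\theta$, and delete the stray entries. There are now $a-\ell$ entries too many. Choose integers $0\le s_z\le(n_z-1)_+$, for $z\in I$, that sum to $a-\ell$. Whenever $s_z\ge1$, add $q_z$ and then delete $s_z+1\le2s_z$ of the original entries in $H_z$. This leaves $k$ entries. There were at most $2a$ deletions, and by the second fact each cost at most $\theta/4$. The cost thus drops by at least $a\theta/2\ge2\gamma\ell$. This proves Eq. (3).

**Privacy forces stray centers.** Draw $I$ uniformly and let $C=\mathcal A(\mathcal S_I)$. For a good $z$, the distributions of $I$ given $z\in I$ and given $z\notin I$ can be coupled by exchanging $z$ with a uniform good point outside $I$. This replaces one point of $\mathcal S_I$. Moreover, $\Pr[z\in I]/\Pr[z\notin I]=k/(N-k)<6$. By Eq. (1),
$$\mathbb E[n_z\mathbf 1_{z\in I}]\le6e^{2\varepsilon}\,\mathbb E[n_z\mathbf 1_{z\notin I}]+\tfrac12\Pr[z\in I].$$
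Summing over the good points gives $k-\mathbb E\ell\le6e^{2\varepsilon}\mathbb E\ell+k/2$, so $\mathbb E\ell\ge k/(14e^{2\varepsilon})$. By Eq. (3), $W\ge\gamma k/(7e^{2\varepsilon})$, which implies the lemma. $\square$

Next, we treat a small $Z$.

**Lemma 4.4.** *If $|Z|\le4k/3$, then $\tilde c^*\le42e^{2\varepsilon}(W+6Kk\theta)$.*

*Proof.* If $|Z|\le k$ then $\tilde c^*=0$. Otherwise, let $j=|Z|-k\le k/3$. Let $A\subseteq Z$ be a set of size $k$ attaining $\tilde c^*$, and let
$$\lambda=\max_{z\in Z}\big(\tilde c(A)-\tilde c(A\cup\{z\})\big)\le\tilde c^*.$$

Assign each of the $j$ points of $Z\setminus A$ to a nearest point of $\bar A$. At least $k-j\ge2j$ points of $A$ receive nothing. Let $Y$ consist of $2j$ of them. We first show that
$$w_y\,\Delta(y,\bar Z\setminus\{y\})\ge\lambda/2\qquad\text{for all }y\in Y.\tag{4}$$
Adding to $A$ the point that attains $\lambda$, and then removing $y$, changes $\tilde c$ by at most $-\lambda+w_y\Delta(y,\bar A\setminus\{y\})$. This is nonnegative, since $A$ is optimal. In addition, each $z\in Z\setminus A$ is assigned to a point of $\bar A\setminus\{y\}$, so $\Delta(y,\bar A\setminus\{y\})\le2\Delta(y,z)$. Together these give Eq. (4).

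We also claim that for every integer $i\ge0$,
$$\tilde c^*\le3\tilde c(F)+2i\lambda\qquad\text{for all }F\subseteq Z\text{ with }|F|\le k+i.\tag{5}$$
We may assume that $|F|>k$. For each point of $A$, mark a nearest point of $\bar F$. Choose $F_0\subseteq F$ of size $k$ that contains all the marked points of $F$. By the triangle inequality, $\Delta(z,\bar F_0)\le2\Delta(z,\bar A)+\Delta(z,\bar F)$ for all $z$. Let $Z'$ be the set of $z\in Z$ with $\Delta(z,\bar F_0)>\Delta(z,\bar F)$. Grouping these by their nearest point in $F\setminus F_0$ gives
$$\sum_{z\in Z'}w_z\big(\Delta(z,\bar A)-\Delta(z,\bar F)\big)\le i\lambda.$$
Hence $\tilde c(F_0)\le3\tilde c(F)+2i\lambda$, which proves Eq. (5).

Now split $Y$ into $j$ pairs, and let $Y'$ contain an independent uniform point from each pair. Define
$$C=\mathcal A(P\cup Y'),\qquad J=Y\setminus\pi(C),\qquad F=Y'\cup(\pi(C)\cap Z).$$
Then $|F|\le k+|J\cap Y'|$. By Eq. (4), $\tilde c(F)\ge\frac\lambda2|J\setminus Y'|$. Applying Eq. (1) to each event $y\in J$, with $y$ replaced by its partner, and summing, gives
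$$\mathbb E|J\cap Y'|\le e^{2\varepsilon}\,\mathbb E|J\setminus Y'|+1/6.$$
Substituting in Eq. (5), we get $\tilde c^*\le7e^{2\varepsilon}\mathbb E\tilde c(F)+\lambda/3$. For $z\in Z$ and $x\in C$ we have $\Delta(z,\pi(x))\le2\Delta(z,x)$, so $\tilde c(F)\le2\tilde c(Y'\cup C)$. Since $\lambda\le\tilde c^*$, it follows that
$$\tilde c^*\le21e^{2\varepsilon}\,\mathbb E\,\tilde c(Y'\cup C).$$

Finally, $|Z\setminus Y'|=k$, so $\mathrm{OPT}_k(P\cup Y')\le c(\bar Z)$. Since $|Z|+|Y'\cup C|\le3k$, Lemma 4.2(c) gives $\mathrm{Err}(P\cup Y',C)\ge\frac12\tilde c(Y'\cup C)-6Kk\theta$. Taking expectations completes the proof. $\square$

*Proof of Theorem 4.1.* By Lemma 4.2(c), $\mathrm{OPT}_k(P)\le c(\bar Z)+\tilde c^*$. By Lemma 4.2(b), $\mathrm{OPT}_{2k}(P)\ge c(\bar Z)-4Kk\theta$. Thus, whenever $|Z_\theta|\le4k/3$, Lemma 4.4 gives
$$\mathrm{Gap}(P)\le\tilde c^*+4Kk\theta\le42e^{2\varepsilon}W+256e^{2\varepsilon}Kk\theta.\tag{6}$$
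Let $\theta$ range over the integer powers of two. If $|Z_\theta|\le4k/3$ for all of them, the theorem follows by taking $\theta\to0$. Otherwise, note that $r_x\ge\theta$, so $|Z_\theta|\le1$ for large $\theta$. Hence there is a $\theta$ with $|Z_\theta|\le4k/3<|Z_{\theta/2}|$. Lemma 4.3, applied at $\theta/2$, gives $k\theta\le2^{18}Ke^{2\varepsilon}W$. The right-hand side of Eq. (6) is then at most $2^{27}K^2e^{4\varepsilon}W=2^{12b+37}e^{4\varepsilon}W$. $\square$

For the worst target, the rate can be determined with constants that do not depend on the dimension. For $d\ge2$, this improves polynomially on the earlier $\Omega(1/k)$ bound.

**Observation 4.5.** *If $\mathcal X$ is the unit ball of $\mathbb R^d$, then $\frac1{16}e^{-2\varepsilon}k^{-1/d}\le\sup_{\mathcal T}R_{\varepsilon,\delta}\le4k^{-1/d}$.*

See Appendix A for the proof.

## 5 Algorithms

Section 5.1 shows that ignoring the source matches Theorem 4.1. Sections 5.2 and 5.3 give high-dimensional targets on which a private algorithm does much better.

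### 5.1 Ignoring the Source

**Observation 5.1.** *For every $A\in\mathcal T^k$ and $\mathcal S\supseteq P$, we have $\mathrm{Err}(\mathcal S,A)\le c(P\cup A)-\mathrm{OPT}_{2k}(P)$. In particular, an optimal solution for $P$ has error at most $\mathrm{Gap}(P)$.*

*Proof.* Let $C$ be optimal for $\mathcal S$. Then $\mathrm{Err}(\mathcal S,A)$ is at most the saving of $C$ over $\mathcal S\cup A$, which is at most its saving over $P\cup A$. The claim follows because $c(P\cup A\cup C)\ge\mathrm{OPT}_{2k}(P)$. $\square$

Together with Theorem 4.1, this gives the characterization.

**Corollary 5.2.** *For every target of doubling dimension at most $b$, every $k$ and every $P$,*
$$2^{-12b-37}e^{-4\varepsilon}\,\mathrm{Gap}(P)\ \le\ R_{\varepsilon,\delta}(P)\ \le\ R_{0,0}(P)\ \le\ \mathrm{Gap}(P).$$

Exact optimization is not needed. For $P=\emptyset$, choose $\theta$ as in the proof of Theorem 4.1, taking $Z=\mathcal T$ in the case $\theta\to0$. Run an $\alpha$-approximation algorithm for $k$-median (e.g., Arya et al., 2004) on the weighted set $Z$. By Observation 5.1 and Lemma 4.2, the result has error at most $\alpha\tilde c^*+4Kk\theta$ for every source. By the bound on Eq. (6), this polynomial-time algorithm is optimal up to a factor of $\alpha2^{12b+37}e^{4\varepsilon}$.

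### 5.2 A Pure Differentially Private Algorithm for a Network

**Theorem 5.3.** *For every sufficiently large $k$, there is a metric space $\mathcal X=\mathcal T$ on $n=2k^4$ points such that $R_{0,0}\ge1/10$, while $R_{\varepsilon,0}=O(1/(\varepsilon k))$ for all $\varepsilon\in(0,1]$.*

With $b=\log_2n$, the ratio of the two errors is $\Omega(\varepsilon2^{b/4})$. Thus, for constant $\varepsilon$, the largest possible advantage of private access in doubling dimension $b$ is $2^{\Theta(b)}$.

*Proof.* Let $N=k^4$, $q=1-1/k$ and $L=\lceil k\ln k\rceil$. Draw a graph on $N$ vertices with independent edges of probability $1/k$. For a vertex set $F$, let $u(F)$ be the fraction of vertices that are outside $F$ and have no neighbor in $F$. Then $Nu(F)\sim\mathrm{Bin}(N-|F|,q^{|F|})$.

By Hoeffding's inequality, $u(F)$ deviates from its mean by more than $1/k$ with probability at most $2e^{-2k^2}$. There are $e^{O(k\log^2k)}$ sets of size at most $L$. Larger sets are handled by the monotonicity of $u$, since $q^L\le1/k$. We can therefore fix a graph in which $|u(F)-q^{|F|}|\le3/k$ for all $F$.

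Let $\mathcal T$ consist of two disjoint copies $V_1,V_2$ of this graph. Adjacent vertices are at distance 1, and all other pairs are at distance 2. For every source $\mathcal S$ and solution $C$,
$$c(\mathcal S\cup C)=\mu(\mathcal T\setminus\mathcal S)+\tfrac12\sum_{i=1}^2q^{|(\mathcal S\cup C)\cap V_i|}\pm O(1/k).\tag{7}$$

An algorithm that ignores the source places at most $k/2$ centers in some $V_i$, in expectation. Let the source be the other copy. By Eq. (7) and Jensen's inequality, the expected error is at least $\frac12(q^{k/2}-q^k)-O(1/k)$. This exceeds $1/10$ for large $k$.

For the upper bound, let $m_i$ be the number of distinct source points in $V_i$. The algorithm is as follows.

1. Compute $\hat m_i=\max(0,m_i+\mathrm{Lap}(1/\varepsilon))$ for $i=1,2$.
2. Choose nonnegative integers $k_1+k_2=k$ that minimize $\sum_iq^{\hat m_i+k_i}$.
3. Return $k_i$ distinct uniformly random points from each $V_i$.

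The pair $(m_1,m_2)$ has $L_1$-sensitivity 1, so the algorithm is $\varepsilon$-DP. The function $t\mapsto q^t$ is $(2/k)$-Lipschitz on $t\ge0$, so the noise costs $O(1/(\varepsilon k))$ in expectation. It remains to account for selected points that are already in $\mathcal S$. If $m_i\le L$, their expected number in $V_i$ is at most $kL/N\le1$, which costs $O(1/k)$. If $m_i>L$, the $i$th term in Eq. (7) is at most $1/k$ for every solution. $\square$

### 5.3 A Pure Differentially Private Algorithm in Euclidean Space

In $\mathbb R^d$ the source points can be placed anywhere, so a source has much more freedom to favor particular centers. A separation holds nonetheless.

**Theorem 5.4.** *For every sufficiently large integer $h$, with $d=2h^7$ and $k=h^4$, there is a target in $\mathcal X=\mathbb R^d$ such that $R_{0,0}>0$ and $R_{\varepsilon,0}\le O(d^{-1/7})\,R_{0,0}$ for all $\varepsilon\ge1/h$.*

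Let $N=h^7$ and $p=h^{-5}$. Split the coordinates into blocks $D_1,D_2$ of size $N$. Let $X_i=g+h\xi$ be supported on block $i$, where $g$ is a standard Gaussian vector and $\xi$ is an independent vector of i.i.d. Bernoulli($p$) coordinates. Let $\nu$ be the equal mixture of the laws of $X_1$ and $X_2$. We compute costs under $\nu$ at first, and pass to a finite target at the end.

The allowed centers are the origin, the *spikes* $he_j$ for $1\le j\le d$, and *far* points, which have norm at least $\sqrt N/2$. For a source $\mathcal S$, let $\mathcal S_0=\mathcal S\cup\{0\}$ and
$$\phi(x)=\|x\|^2-\Delta(x,\mathcal S_0)^2=\max_{s\in\mathcal S_0}\big(2\langle x,s\rangle-\|s\|^2\big),\qquad\psi=(1-\phi/h^2)_+.$$
The function $\phi$ is convex and nonnegative, so $\psi$ is log-concave with values in $[0,1]$. Define $m_i=\mathbb E\psi(X_i)$, and $a_j=\mathbb E[\psi(X_i)\mid\xi_j=1]$ for $j\in D_i$. Let $u=ph^2/(4\sqrt N)$.

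The first lemma, proved in Appendix A, shows that $a_j$ measures the value of spike $j$. The implied constants in both lemmas are absolute.

**Lemma 5.5.** *Let $C$ consist of at most $k$ allowed centers, and let $J$ be the set of indices of its spikes. The saving of $C$ over $\mathcal S_0$ is $u\big(\sum_{j\in J}a_j\pm O(k/h)\big)$.*

The second lemma shows that no source can make many spikes much better than a random spike of the same block.

**Lemma 5.6.** *For every source, $\frac1N\sum_{j\in D_i}a_j\ge m_i-1/h$. In addition, $\sum_{j\in J}a_j\le|J|m_i+O(k/h)$ for every $J\subseteq D_i$ with $|J|\le k$.*

*Proof.* The average equals $\mathbb E[\psi(X_i)\|\xi\|_1/(pN)]$. The variable $\|\xi\|_1/(pN)$ has mean 1 and standard deviation at most $1/h$. This gives the first claim.

For the second claim, let $\Psi(y)=\mathbb E\psi(g+y)$ for $y\in\mathbb R^{D_i}$. A convolution of log-concave functions is log-concave (Prékopa, 1973), so $\Psi$ is log-concave. It is also 1-Lipschitz, because the total variation distance between $g+y$ and $g+y'$ is at most $\|y-y'\|$.

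Fix $y$, and order $J$ as $j_1,j_2,\dots$ so that $\Psi(y+he_{j_t})$ is nonincreasing in $t$. By log-concavity,
$$\Psi(y+he_{j_t})\le\Psi\Big(y+\frac ht\sum_{s\le t}e_{j_s}\Big)\le\Psi(y)+\frac h{\sqrt t}.$$
Hence $\sum_{j\in J}\Psi(y+he_j)\le|J|\Psi(y)+2h\sqrt k$, where $2h\sqrt k=2k/h$. Now take $y=h\xi$ and average. We have $\mathbb E\Psi(h\xi)=m_i$. Conditioning on $\xi_j=0$ gives $\mathbb E\Psi(h\xi+he_j)\ge(1-p)a_j\ge a_j-p$. The claim follows. $\square$

*Proof of Theorem 5.4.* The algorithm adds independent $\mathrm{Lap}(4/(\varepsilon h^2))$ noise to $m_1$ and $m_2$, and selects the block with the larger noisy value. It returns the origin and $k-1$ distinct uniformly random spikes of that block.

Adding a point $s\ne0$ to the source raises $\phi(x)$ by at most $(2\langle x,s\rangle-\|s\|^2)_+\le\langle x,s/\|s\|\rangle^2$. The second moment of $X_i$ in any unit direction is at most $1+h^2p+h^2p^2N\le2$. Hence $(m_1,m_2)$ has $L_1$-sensitivity at most $4/h^2$, and the algorithm is $\varepsilon$-DP.

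By Lemmas 5.5 and 5.6, every solution costs at least $c(\mathcal S_0)-uk(\max_im_i+O(1/h))$. The algorithm selects the origin, and its noise has scale at most $4/h$. By the same lemmas, its expected cost is at most $c(\mathcal S_0)-uk(\max_im_i-O(1/h))$. Its expected error is therefore $O(uk/h)$.

An algorithm that ignores the source selects at most $k/2$ spikes from some block $D_i$, in expectation. Let the source consist of the origin and all the spikes of the other block. Selecting those spikes then saves nothing, while $a_j=1$ for all $j\in D_i$. By Lemma 5.5, the expected error is at least $uk(1/2-O(1/h))$.

Lastly, choose a finite target that consists of the origin, all the spikes and some far points, and whose empirical distribution is within $u$ of $\nu$ in the 1-Wasserstein distance. This is possible because $\nu$ gives mass $1-e^{-\Omega(h^2)}$ to far points, and the origin and the spikes can be given arbitrarily small weights. Each function $x\mapsto\Delta(x,F)$ is 1-Lipschitz, so every cost changes by at most $u$. Therefore $R_{\varepsilon,0}=O(uk/h)$ and $R_{0,0}\ge uk/3$. $\square$

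## 6 Conclusions

For every target of bounded doubling dimension, the optimal error of private STC is $\mathrm{OPT}_k-\mathrm{OPT}_{2k}$ up to a constant factor, and it is attained without reading the source. For constant $\varepsilon$, the largest advantage of private access in doubling dimension $b$ is $2^{\Theta(b)}$. In $\mathbb R^d$ we have placed it between $\Omega(d^{1/7})$ and $2^{O(d)}$, and its exact growth there remains open.

## A Deferred proofs

*Proof of Observation 4.5.* Let $\rho=4k^{-1/d}$. If $\rho\le2$, comparing volumes shows that a maximal $\rho$-separated subset of $\mathcal T$ has at most $(1+2/\rho)^d\le k$ points. Hence $\mathrm{OPT}_k\le\rho$, which also holds trivially if $\rho>2$. The upper bound follows from Observation 5.1.

For the lower bound, comparing volumes shows that the ball contains $2k$ points at pairwise distances at least $(2k)^{-1/d}\ge k^{-1/d}/2$. Let these be the target, and split them into pairs. Let $\mathcal S$ contain an independent uniform point from each pair, so that $\mathrm{OPT}_k(\mathcal S)=0$. The set $J$ of unselected points has size at least $k$. By Eq. (1), $\mathbb E|J\cap\mathcal S|\le e^{2\varepsilon}\mathbb E|J\setminus\mathcal S|+1/2$. Therefore $\mathbb E|J\setminus\mathcal S|\ge k/(4e^{2\varepsilon})$. Each point of $J\setminus\mathcal S$ contributes at least $k^{-1/d}/(4k)$ to the cost. $\square$

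*Proof of Lemma 5.5.* Let $X=g+h\xi\sim\nu$. The saving at $X$ is at most $\|X\|$. By the Cauchy–Schwarz inequality, an event of probability $e^{-\Omega(h^2)}$ thus contributes $o(u/h)$ to the saving. By standard Gaussian and Chernoff bounds, we may therefore restrict attention to the event
$$\big|\|g\|-\sqrt N\big|\le\sqrt N/h,\qquad\|\xi\|_1\le2h^2,\qquad\|g\|_\infty\le h/2.$$
On this event, $\|X\|=\sqrt N(1\pm O(1/h))$.

A far point $y$ is closer to $X$ than the origin only if $\langle X,y/\|y\|\rangle>\sqrt N/4$. On our event this requires $\langle g,y/\|y\|\rangle\ge\sqrt N/8$, which has probability $e^{-\Omega(N)}$. Hence the far points of $C$ can be ignored. The origin saves nothing over $\mathcal S_0$.

The spike $he_j$ on its own saves at $X$ the amount
$$\frac{\big(2h\langle X,e_j\rangle-h^2-\phi(X)\big)_+}{\Delta(X,\mathcal S_0)+\|X-he_j\|}.$$
On our event, this vanishes unless $j$ is in the block of $X$ and $\xi_j=1$. In that case the numerator is $h^2\psi(X)\pm2h|g_j|$. Whenever the numerator is positive, both terms of the denominator lie in $[\|X\|-h,\|X\|]$, so the denominator is $2\sqrt N(1\pm O(1/h))$. The probability that $j$ is in the block of $X$ and $\xi_j=1$ is $p/2$. Hence the saving of this spike is $u(a_j\pm O(1/h))$.

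The saving of $C$ at $X$ is the maximum of the savings of its spikes. It differs from their sum by at most the sum of their pairwise minima. On our event, each such minimum is $O(h^2/\sqrt N)$, and it is positive with probability at most $p^2$. The expected difference is therefore $O(k^2pu)=O(uk/h)$. $\square$
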